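# Do Scaling Laws Make Model Selection Costless in Contextual Bandits? A Loss-Curve Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Krishnamurthy, Propp and Athey (2024) showed that model selection in contextual bandits can be costless when best-in-class *policy value* has diminishing returns in class complexity. Evidence for diminishing returns, such as neural scaling laws, usually concerns *prediction loss*. We ask what an assumption on the loss buys. For every family of loss curves and every regret target, we determine the minimax ratio of regret to target up to universal constants. Let $\tau$ be the effective horizon. Relative to the best bias-variance trade-off, diminishing returns in loss leave a price of $\Theta(\tau^{1/14})$. An exact power law with unknown amplitude and exponent leaves $\Theta(\tau^{1/34})$, while a power law with amplitude of constant order leaves $\Theta(1)$. Under diminishing returns in loss, regret $O(T^\alpha (Kd)^{1-\alpha})$ in the unknown realizable complexity $d$ is attainable exactly when $\alpha\ge 2-\sqrt2$.

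## 1 INTRODUCTION

A regression-based contextual bandit algorithm needs a class of reward models. Over $T$ rounds with $K$ arms, a class with complexity $d$ and squared approximation error $b$ supports regret of order $T\sqrt{Kb}+\sqrt{KdT}$. Model selection is costless if one algorithm matches the best such bound over a sequence of classes, up to logarithmic factors. In general this is impossible (Marinov and Zimmert, 2021).

Krishnamurthy, Propp and Athey (2024) found a way around the impossibility. They assume that complexities grow gradually and that each enlargement improves the best policy value by no more than the previous one did. They support the second assumption with empirical regularities, including neural scaling laws (Hestness et al., 2017; Kaplan et al., 2020).

Scaling laws, however, describe prediction loss. A better predictor need not induce a better policy, since its improvement may lie on arms that are never worth playing. We therefore ask: *if diminishing returns, or even an exact scaling law, hold for the loss, is model selection still costless?*

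It is not, although it becomes much cheaper. We obtain this from a formula that gives the price of any assumption on the loss curve. The formula rests on two ingredients.

1. **A loss-curve test.** Uniformly randomized data reveal the loss curve up to a vertical shift. Our error bars depend on the smaller of the two curves being compared, even for non-convex classes.
2. **A matching construction.** Any two curves that agree within these error bars can be realized exactly by instances that are hard to distinguish. We place almost all of the loss on arms that are expensive to sample. The remaining loss conceals a better policy.

### 1.1 Related work

Foster et al. (2020b) asked whether regret $T^\alpha d^{1-\alpha}$ is possible for some $\alpha<1$, where $d$ is the unknown complexity of the smallest realizable class. Marinov and Zimmert (2021) answered no. They also found the trade-off between the regrets for a small and a large class, with a stochastic lower bound that is tight for proper algorithms. In our notation, their trade-off corresponds to a price of $\tau^{1/6}$. To our knowledge, no better guarantee was available uniformly over arbitrary classes with diminishing returns in loss.

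Positive results use more structure. Foster et al. (2019) estimate square-loss gaps between well-conditioned linear classes. Ghosh et al. (2021) treat general classes and pay an additive term that depends on a separation in squared error. Krishnamurthy et al. (2024) use a policy-based test and pay an additive term that depends on policy bias. Our criterion is uniform over a family of curves, so it allows no instance-dependent additive term. Foster et al. (2020a) and Krishnamurthy et al. (2021) adapt to the unknown bias of a single class. Qian and Yang (2016) and Gur et al. (2022) adapt to Hölder smoothness under self-similarity. Our constant-amplitude result is an analogue of the latter for arbitrary finite classes.

Several tools are borrowed. Estimating the difficulty before running a tuned algorithm is the plan of Gur et al. (2022). Our use of midpoints follows the star algorithm of Audibert (2007). The safe arm with a hidden better policy comes from Marinov and Zimmert (2021). We analyze it by a truncated second moment argument, as in sparse detection (Ingster et al., 2010). Krishnamurthy et al. (2024) note that unknown noise conceals the level of the prediction error, and Baraud (2004) quantifies the same obstacle for confidence balls.

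### 1.2 Preliminaries

In each round $t\in[T]$, a context $x_t$ and rewards $r_t\in[0,1]^K$ are drawn independently of the past from an unknown distribution, called the *instance*. Here $K,T\ge2$. The learner sees $x_t$, plays $a_t$, and sees $r_t(a_t)$. With $f^*(x,a)=\mathbb E[r_t(a)\mid x_t=x]$, its regret is
$$\mathrm{CReg}_T=\sum_{t=1}^T\Big(\max_a f^*(x_t,a)-f^*(x_t,a_t)\Big).$$

The learner is given finite classes $\mathcal F_1\subseteq\dots\subseteq\mathcal F_M$ of $[0,1]$-valued models. Their complexities satisfy
$$\ln|\mathcal F_i|\le d_i,\qquad d_{i+1}\ge2d_i,\qquad d_1\ge C_0\ln T,\qquad Kd_M\le T,$$
where $C_0$ is a sufficiently large universal constant. Let $\Pi_i$ be the set of greedy policies of models in $\mathcal F_i$, and let $\beta_i$ be the per-round regret of the best policy in $\Pi_i$.

We measure loss under uniformly random arms:
$$\|f\|^2=\frac1K\sum_a\mathbb E f(x,a)^2,\qquad b_i=\min_{f\in\mathcal F_i}\|f-f^*\|^2 .$$
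The regret of a greedy choice is at most the sum of the errors on two distinct arms. Cauchy–Schwarz therefore gives
$$\beta_i\le\sqrt{2Kb_i}.\tag{1}$$

**Assumption 1 (Realizability and scale).** We have $b_M=0$ and $b_1\le\bar b:=2^{-15}$.

The bound $\bar b$ is used only to keep our hard instances inside $[0,1]$. A *curve* is any non-increasing sequence $b=(b_1,\dots,b_M)$ satisfying Assumption 1. We set $b_0=1$, and we call $g_i=b_{i-1}-b_i$ the *gain* at level $i\ge2$.

Let $\mathcal B$ be a nonempty family of curves, and let $G:\mathcal B\to[1,\infty)$ be a regret target. Define
$$\mathrm{Price}(\mathcal B,G)=\sup_{\text{classes}}\ \inf_{\text{algorithms}}\ \sup_{\text{instances with }b\in\mathcal B}\frac{\mathbb E\,\mathrm{CReg}_T}{G(b)}.$$
The outer supremum ranges over all context spaces and classes with the given complexities. The bias-variance target is
$$G^*(b)=\min_{i\in[M]}\Big(T\sqrt{Kb_i}+\sqrt{Kd_iT}\Big).$$

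**Definition 1.** Curves $b,b'$ are *$n$-confusable* if there is $c\in\mathbb R$ such that
$$|b_i'-b_i-c|\le\sqrt{\min(b_i,b_i')\,\frac{d_i}{n}}+\frac{d_i}{n}\qquad\text{for all }i\in[M].$$
Let $N(b,b')\in(0,\infty]$ be the supremum of such $n>0$.

The shift $c$ accounts for the unknown irreducible noise. The curves are $n$-confusable for every $0<n<N(b,b')$.

## 2 ORACLES

The algorithm uses two subroutines.

**Oracle 1 (Least squares).** Given $i$ and a data set with real labels, return a minimizer of the empirical squared error over $\mathcal F_i$.

**Oracle 2 (Budgeted bandit algorithm).** Given $n>0$, play for up to $T$ rounds with expected regret at most
$$n+\min_{i\in[M]}\Big(T\beta_i+\frac{Kd_iT}{n}\Big).\tag{2}$$

Neither is a statistical assumption. Exp4 (Auer et al., 2002) with a non-uniform prior implements Oracle 2, as recalled in Appendix E.1. That implementation enumerates policies, and we make no claim of computational efficiency for it.

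## 3 ALGORITHM

The task is to choose the budget $n$ in (2). The algorithm plays uniformly until some curve that fits the data could not afford further exploration. It is tuned by the number
$$\Gamma=\sup_{\substack{b,b'\in\mathcal B\\ j\in[M]}}\min\left\{\frac{N(b,b')}{G(b)},\ \ \frac{T\min\big(1,\sqrt{Kb'_{j-1}}\big)}{G(b')},\ \ \sqrt{\frac{Kd_jT}{G(b)\,G(b')}}\right\}.\tag{3}$$
Clearly $\Gamma\le T$. The triple $(b,b,1)$ shows that
$$\Gamma G(b)\ge\sqrt{Kd_1T}\ge 2d_1\qquad\text{for all }b\in\mathcal B.\tag{4}$$

**Algorithm 1.** For $n=1,2,4,\dots$, while rounds remain:

1. Play uniformly random arms through round $n$.
2. Apply the test of Section 3.1 to these $n$ observations.
3. If some plausible $b^\circ\in\mathcal B$ has $n>2^{16}\,\Gamma G(b^\circ)$, run Oracle 2 with budget $n$ for all remaining rounds.

### 3.1 Loss-Curve Test

Let $\hat L$ be the empirical squared error and let $\hat f_i$ minimize it over $\mathcal F_i$. Put $\epsilon_i=24d_i/n$ and
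$$v_i=\max_{j\ge i}\ \max_{h\in\mathcal F_j}\Big[\hat L(\hat f_i)-\hat L\Big(\frac{\hat f_i+h}{2}\Big)-2\epsilon_j\Big]_+ .$$
The inner maximum is one call to Oracle 1 with labels $2r-\hat f_i$. A curve $b$ is *plausible* if there is $c\in\mathbb R$ such that, for all $i$,
$$v_i<6b_i+9\epsilon_i,\qquad |\hat L(\hat f_i)-b_i-c|<9\sqrt{v_i\epsilon_i}+21\epsilon_i.\tag{5}$$

The statistic $v_i$ has two roles. If two distant models fit about equally well, their midpoint fits better, which certifies bias. If no such pair exists, loss differences have small variance and can be estimated accurately.

## 4 MAIN RESULT

**Theorem 1.** *There is a universal constant $C$ such that, for all $K,T,(d_i)$ as in Section 1.2, every family $\mathcal B$ and every target $G$,*
$$\Gamma/C\ \le\ \mathrm{Price}(\mathcal B,G)\ \le\ C\,\Gamma .$$
*Algorithm 1 attains the upper bound. The lower bound holds with Bernoulli rewards and a known context distribution.*

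The three terms of (3) say that a pair of curves forces a price $\rho$ when three things happen together:

- The regret $\rho G(b)$ allowed under $b$ buys too few uniform samples to rule out $b'$.
- Under $b'$, the classes below $j$ have enough bias to cost $\rho G(b')$.
- The allowance $\rho G(b)$ is too small to find the corresponding policy in $\Pi_j$ directly.

For the applications, let $d_i=u_id_1$ with $u_i=2^{i-1}$, and let $M$ be maximal subject to $Kd_M\le T$. The *effective horizon* is $\tau=T/(Kd_1)$. We consider three kinds of families.

- **Diminishing returns $\mathcal D_s$, for $s\ge-1$.** The sequence $u_i^sg_i$ is non-increasing. The case $s=0$ is the assumption of Krishnamurthy et al. (2024) with loss in place of policy value. The case $s=-1$ says that loss is convex in complexity.
- **Exact scaling laws $\mathcal P_s$, for $s>0$.** The best-in-class mean squared error equals $E+Ad_i^{-s}$ for unknown $E$ and $A\ge0$. Equivalently, $g_i$ is proportional to $u_i^{-s}$.
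- **Constant-amplitude scaling laws $\mathcal S$.** Fix $0<c_1\le c_2\le\bar b$ and $0<s_0\le s_1$. For some unknown $s\in[s_0,s_1]$, we have $c_1u_i^{-s}\le b_i\le c_2u_i^{-s}$ for all $i<M$.

**Corollary 1.** *Up to constants depending only on the parameters of the family, the price for the target $G^*$ is as follows.*

| Family | Price |
|---|---|
| Any single curve | $1$ |
| $\mathcal S$ | $1$ |
| $\mathcal P_s$ | $\tau^{1/(18+8s+8/s)}$ |
| $\bigcup_{s>0}\mathcal P_s$ | $\tau^{1/34}$ |
| $\mathcal D_s$ | $\tau^{1/(14+8s)}$ |
| All curves | $\tau^{1/6}$ |

The first row shows that $G^*(b)$ is the minimax regret when the curve is known. The other rows therefore measure the cost of not knowing it. An exact scaling law leaves a polynomial price even when its exponent is known. The obstacle is the unknown amplitude, and the hardest exponent is $s=1$. Convexity of the loss in complexity does not improve the worst-case price at all.

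Diminishing returns in loss cost $\tau^{1/14}$. Under the same uniform criterion, diminishing returns in policy value cost only $O(1+\log\tau)$ (Appendix E.2). The two assumptions are thus polynomially separated.

Krishnamurthy et al. (2024) define their squared error $B_i$ through the worst exploration policy instead of the uniform one. For $K=2$, the models in our hard instances err only on arm 1, so $B_i=2b_i$. The polynomial lower bounds therefore hold for their definition too.

Diminishing returns in loss do suffice for the weaker goal of Foster et al. (2020b). Let $i^*(b)$ be the first index with $b_i=0$, and put $G_\alpha(b)=T^\alpha(Kd_{i^*(b)})^{1-\alpha}$.

**Corollary 2.** *Let $s\ge0$ and $\alpha\in[1/2,1)$. If*
$$\alpha\ge\frac{\sqrt{2+s}}{\sqrt{2+s}+\sqrt{1+s}},$$
*then $\mathrm{Price}(\mathcal D_s,G_\alpha)=O(1)$. Otherwise the price grows at least as a positive power of $\tau$. For $s=0$, the threshold is $2-\sqrt2$.*

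## 5 CONCLUSION

The value of an assumption on prediction loss is determined by how well uniformly randomized data distinguish the curves it allows. This gives the price of model selection for every such assumption, up to universal constants. Diminishing returns and exact scaling laws reduce the price to a small power of the horizon, but do not remove it. Our lower bounds use worst-case finite classes, so particular architectures may be easier. We leave open whether the upper bound can be attained using only regression oracles.

## References

Audibert, J.-Y. (2007). Progressive mixture rules are deviation suboptimal. *NeurIPS*.

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1).

Baraud, Y. (2004). Confidence balls in Gaussian regression. *Annals of Statistics*, 32(2).

Foster, D. J., Gentile, C., Mohri, M., and Zimmert, J. (2020a). Adapting to misspecification in contextual bandits. *NeurIPS*.

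Foster, D. J., Krishnamurthy, A., and Luo, H. (2019). Model selection for contextual bandits. *NeurIPS*.

Foster, D. J., Krishnamurthy, A., and Luo, H. (2020b). Open problem: Model selection for contextual bandits. *COLT*.

Ghosh, A., Sankararaman, A., and Ramchandran, K. (2021). Model selection for generic contextual bandits. arXiv:2107.03455.

Gur, Y., Momeni, A., and Wager, S. (2022). Smoothness-adaptive contextual bandits. *Operations Research*. arXiv:1910.09714.

Hestness, J., et al. (2017). Deep learning scaling is predictable, empirically. arXiv:1712.00409.

Ingster, Y. I., Tsybakov, A. B., and Verzelen, N. (2010). Detection boundary in sparse regression. *Electronic Journal of Statistics*, 4.

Kaplan, J., et al. (2020). Scaling laws for neural language models. arXiv:2001.08361.

Krishnamurthy, S. K., Hadad, V., and Athey, S. (2021). Adapting to misspecification in contextual bandits with offline regression oracles. arXiv:2102.13240.

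Krishnamurthy, S. K., Propp, A. M., and Athey, S. (2024). Towards costless model selection in contextual bandits: A bias-variance perspective. *AISTATS*. arXiv:2106.06483.

Marinov, T. V., and Zimmert, J. (2021). The Pareto frontier of model selection for general contextual bandits. *NeurIPS*.

Neu, G. (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.

Pacchiano, A., Dann, C., Gentile, C., and Bartlett, P. (2020). Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045.

Qian, W., and Yang, Y. (2016). Randomized allocation with arm elimination in a bandit problem with covariates. *Electronic Journal of Statistics*, 10.

## A GUARANTEES FOR THE LOSS-CURVE TEST

**Proof outline:** This appendix analyzes the test. Appendices B and C prove the upper and lower bounds of Theorem 1. Appendix D evaluates (3) to prove the corollaries. Appendix E contains two routine supporting arguments.

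**Lemma 1.** *With probability at least $1-1/T$, the true curve is plausible at every dyadic $n\le T$.*

*Proof.* Let $L(f)=\|f-f^*\|^2$ and let $f_i$ minimize $L$ over $\mathcal F_i$. Put
$$Z(f,u)=\hat L(f)-\hat L(u)-L(f)+L(u).$$
The variable $(f-r)^2-(u-r)^2$ is bounded by 1 in absolute value and has variance at most $4\|f-u\|^2$. By Bernstein's inequality, for fixed $f,u$,
$$|Z(f,u)|\le\|f-u\|\sqrt{\epsilon_i}+\epsilon_i\tag{6}$$
with probability at least $1-2e^{-3d_i}$. Since $d_1\ge C_0\ln T$, a union bound shows that with probability at least $1-1/T$, at all dyadic $n\le T$:

- inequality (6) holds for all $i$, all $f,h\in\mathcal F_i$ and $u\in\{h,(f+h)/2\}$;
- it holds with $\epsilon_1$ in place of $\epsilon_i$ for each of the fixed pairs $(f_i,f_j)$.

We work on this event.

*First condition in (5).* For $f,h\in\mathcal F_j$,
$$L(f)-L\Big(\frac{f+h}2\Big)=\langle h-f,f^*-f\rangle-\frac{\|h-f\|^2}4=\frac{L(f)-L(h)}2+\frac{\|h-f\|^2}4.\tag{7}$$
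By (6), the empirical version of the left side differs from it by at most $\|h-f\|^2/8+2\epsilon_j$. The middle expression is at most $2L(f)-\|h-f\|^2/8$. Hence $v_i\le2L(\hat f_i)$. Also by (6),
$$L(\hat f_i)\le b_i+\Big(\sqrt{L(\hat f_i)}+\sqrt{b_i}\Big)\sqrt{\epsilon_i}+\epsilon_i .$$
So $L(\hat f_i)\le3b_i+4\epsilon_i$, and $v_i\le6b_i+8\epsilon_i$.

*Second condition in (5).* Take $f=\hat f_i$ and $h=f_j$ with $j\ge i$. Then $L(f)\ge L(h)$, so the last expression in (7) gives $v_i\ge\|\hat f_i-f_j\|^2/8-4\epsilon_j$. Thus
$$\|\hat f_i-f_j\|\le3\sqrt{v_i}+6\sqrt{\epsilon_j}.$$
With $j=i$, this and (6) give
$$0\le\hat L(f_i)-\hat L(\hat f_i)\le3\sqrt{v_i\epsilon_i}+7\epsilon_i.\tag{8}$$
For $j>i$, the triangle inequality gives $\|f_i-f_j\|\le6\sqrt{v_i}+12\sqrt{\epsilon_j}$. The bound for fixed pairs then gives
$$|Z(f_i,f_j)|\le6\sqrt{v_i\epsilon_i}+13\epsilon_j.$$
So the intervals with centers $\hat L(f_i)-b_i$ and radii $6\sqrt{v_i\epsilon_i}+13\epsilon_i$ intersect pairwise. They therefore share a point $c$. Adding (8) proves the second condition. ∎

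**Lemma 2.** *Any two curves that are plausible at sample size $n$ are $(2^{-16}n)$-confusable.*

*Proof.* Let $m_i=\min(b_i,b_i')$. The first condition in (5) gives $\sqrt{v_i}\le2.5\sqrt{m_i}+3\sqrt{\epsilon_i}$. Subtracting the two versions of the second condition gives, for some $c$,
$$|b_i'-b_i-c|\le45\sqrt{m_i\epsilon_i}+96\epsilon_i .$$
Both $24\cdot45^2$ and $24\cdot96$ are below $2^{16}$. ∎

## B REGRET UPPER BOUND

Let $b\in\mathcal B$ be the true curve and put $U=\Gamma G(b)$. By (4), $U\ge1$. We may assume $U<T$, since regret never exceeds $T$. Failure of the event in Lemma 1 adds at most 1 to the expected regret. On that event $b$ is plausible, so uniform play lasts at most $2^{17}U$ rounds.

Suppose uniform play stops at $n$ because of $b^\circ$. By Lemma 2,
$$N(b^\circ,b)\ge2^{-16}n>\Gamma G(b^\circ).$$
Let $j$ be the first index with $T\sqrt{Kb_j}\le U$. For the triple $(b^\circ,b,j)$, the first two terms in (3) exceed $\Gamma$. The third is therefore at most $\Gamma$, that is,
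$$Kd_jT\le\Gamma^2G(b^\circ)G(b)\le nU.$$
By (1) and (2), the remaining rounds cost at most $n+\sqrt2U+U$ in conditional expectation. The total is $O(U)$. ∎

## C REGRET LOWER BOUND

**Proof outline:** Lemma 3 shows that one of exponentially many independent patterns can be added to the rewards without being noticed. Lemma 4 chooses amplitudes for such patterns that realize two confusable curves exactly. Appendix C.3 places these patterns on expensive arms and hides a better policy elsewhere.

### C.1 Hiding One Pattern

**Lemma 3.** *Let the context be $(x^\circ,z_1,\dots,z_J)$. Suppose the $z_\theta\in[-1,1]^K$ are i.i.d. and independent of $x^\circ$, with $\mathbb Ez_\theta(a)=0$ and $\mathbb Ez_\theta(a)^2\le p$. Let $W$ be a set of pairs $(x^\circ,a)$ on which a mean function $\mu(x^\circ,a)$ lies in $[1/4,3/4]$. Let $0\le\delta\le1/4$.*

*Fix an algorithm that plays in $W$ at most $q$ times. Let $Q$ and $P_\theta$ be the laws of its history under Bernoulli rewards with means $\mu$ and $\mu+\delta z_\theta(a)\mathbf 1_W$, respectively. If $\ln J\ge24(qp\delta^2+\ln T)$, then*
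$$\mathrm{TV}\Big(\frac1J\sum_\theta P_\theta,\ Q\Big)\le T^{-3}.$$

*Proof.* All expectations are under $Q$. Put
$$y_t=\frac{r_t(a_t)-\mu}{\mu(1-\mu)}$$
when round $t$ is played in $W$, and $y_t=0$ otherwise. Given the past, $x_t$ and $a_t$, this variable has mean zero and second moment at most 6. The likelihood ratio of $P_\theta$ to $Q$ is the martingale $\prod_t(1+\delta z_{t,\theta}(a_t)y_t)$.

Put $I=6p\delta^2$ and $H=4T^3e^{qI}$. The hypothesis gives $\sqrt J\ge T^2H^2$. Freeze each likelihood ratio when it first exceeds $H$, and call the frozen process $X_{t,\theta}$. Let $\ell_{t,\theta}=X_{t-1,\theta}$ if the process is not yet frozen at time $t-1$, and $\ell_{t,\theta}=0$ otherwise. Then $0\le\ell_{t,\theta}\le H$ and
$$X_{t,\theta}-X_{t-1,\theta}=\ell_{t,\theta}\,\delta\, z_{t,\theta}(a_t)\,y_t.$$
Define $\Lambda_t=J^{-1}\sum_\theta X_{t,\theta}$ and $S_t=J^{-1}\sum_\theta X_{t,\theta}^2$.

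The arm $a_t$ may depend on the whole context, so we bound its contribution by a sum over all arms. Since the $z_{t,\theta}$ are independent and centered,
$$\mathbb E(\Lambda_T-1)^2\le\sum_{t,a}\mathbb E\Big(\frac1J\sum_\theta\ell_{t,\theta}z_{t,\theta}(a)\Big)^2\le\frac{TKH^2}{J}.$$

Next put
$$Y_{t,a}=\frac1J\sum_\theta\ell_{t,\theta}^2\big(z_{t,\theta}(a)^2-\mathbb Ez_{t,\theta}(a)^2\big),$$
so that $\mathbb E|Y_{t,a}|\le H^2/\sqrt J$. Given the past, $x_t$ and $a_t$, the expected increase of $S_t$ is zero outside $W$. Inside $W$ it is at most $IS_{t-1}+\sum_a|Y_{t,a}|$.

Let $q_t$ count the plays in $W$ through round $t$. Then $\mathbb E[S_t(1+I)^{-q_t}]$ increases by at most $KH^2/\sqrt J$ per round. Since $K\le T$ and $q_T\le q$, we get $\mathbb ES_T\le2e^{qI}$.

The frozen terms contribute at most $S_T/H$ to $\Lambda_T$. So the likelihood ratio of the mixture is at least $\Lambda_T-S_T/H$, and
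$$\mathrm{TV}\le\mathbb E|\Lambda_T-1|+\frac{\mathbb ES_T}{H}\le\frac1{TH}+\frac1{2T^3}\le T^{-3}.\qquad∎$$

### C.2 Realizing Two Confusable Curves

**Lemma 4.** *Let $b,b'$ be $n$-confusable curves. There are numbers $a_i,a_i'\ge0$ and $\lambda_i,\lambda_i'\ge1$ such that, with $A_i=\sum_{l\le i}a_l^2$ and $A_i'=\sum_{l\le i}a_l'^2$, the following hold for every $i$:*

1. *$a_i^2\le5d_i/n$ and $\lambda_i\sum_{l\le i}a_l\le1/8$;*
2. *$A_M-A_i+(\lambda_i-1)^2A_i=b_i$;*
3. *$A_M'+\lambda_i^2A_i\ge b_i'$.*

*They also hold with primed and unprimed symbols exchanged.*

Property 2 will be the loss of a model on the instance it was built for. Property 3 will bound its loss on instances with the other curve.

*Proof.* Put
$$m_i=\min(b_i,b_i'),\qquad e_i=\min(d_i/n,\,2\bar b),\qquad w_i=\sqrt{m_ie_i}+e_i\le \frac{m_i}6+\frac{5e_i}2.$$
All differences $b_i'-b_i$ lie in $[-\bar b,\bar b]$, so we may clip the shift $c$ to this interval. Then $|b_i'-b_i-c|\le w_i$ for every $i$. By symmetry, assume $c\ge0$.

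Define
$$A=\min_i\big(\tfrac23m_i+2e_i\big),\quad A'=A+c,\quad A_i=\min(A,5e_i),\quad A_i'=\min(A',5e_i),$$
and let $k$ attain the first minimum. The sequences $A_i,A_i'$ are positive and non-decreasing. They define $a_i,a_i'$, whose squares are at most $5d_i/n$. Since $b_M=b_M'=0$, we have $A'\le3e_M$, so $A_M=A$ and $A_M'=A'$. Also $A'\le6\bar b$.

*Property 2.* Put $\sigma_i=b_i-A+A_i$ and $\sigma_i'=b_i'-A'+A_i'$. We claim that both are at least $m_i/6$. If $A_i'=A'$, then $\sigma_i'=b_i'\ge m_i$. Otherwise
$$\sigma_i'=(b_i'-c)-A+5e_i\ge(m_i-w_i)-\big(\tfrac23m_i+2e_i\big)+5e_i\ge \frac{m_i}6 .$$
The same calculation applies to $\sigma_i$, with $b_i$ in place of $b_i'-c$. Setting $\lambda_i=1+\sqrt{\sigma_i/A_i}$ and $\lambda_i'=1+\sqrt{\sigma_i'/A_i'}$ gives property 2.

*Property 3.* If $A_i\ge2e_i$, then
$$A'+\lambda_i^2A_i=b_i+c+2A_i+2\sqrt{A_i\sigma_i}\ge b_i+c+w_i\ge b_i'.$$
If $A_i<2e_i$, then $A_i=A\ge2e_k$, so $i>k$. In that case
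$$A'+\lambda_i^2A_i\ge A+A'=\tfrac43m_k+4e_k+c\ge m_k+w_k+c\ge\max(b_k,b_k'),$$
which is at least $\max(b_i,b_i')$.

For the exchanged statement, split according to whether $A_i'\ge2e_i$. The first case gives $A+\lambda_i'^2A_i'\ge b_i'-c+w_i\ge b_i$. The second again gives $i>k$ and the lower bound $A+A'$.

*Property 1.* Whenever $A_l<A$, we have $5e_l<6\bar b$, so $A_l=5d_l/n$. These values at least double with $l$. At most one further index has $a_l>0$. Hence $\sum_{l\le i}a_l\le5\sqrt{A_i}$, and
$$\lambda_i\sum_{l\le i}a_l\le5\big(\sqrt{A_i}+\sqrt{\sigma_i}\big)\le5(\sqrt6+1)\sqrt{\bar b}\le\frac18.$$
The primed case is identical. ∎

### C.3 The Hard Instances

Choose a triple $(b,b',j)$ for which all three terms in (3) exceed $\Gamma/2$. Put
$$n=\frac{\Gamma G(b)}2,\qquad\Delta=\frac{\Gamma G(b')}{16T},\qquad\kappa=\frac{2\Delta^2}K .$$
Then $b,b'$ are $n$-confusable, and
$$\Delta\le\tfrac18\min\Big\{1,\ \sqrt{Kb'_{j-1}},\ Kd_j/n\Big\}.$$
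In particular $\kappa\le b_{j-1}'/2$ and $\kappa\le d_j/n$. By (4), $n\ge d_1$ and $T\Delta\ge d_1/8$.

**Reserving loss for the hidden policy.** Define
$$b_i''=b_i'-\kappa\min(1,\,b_i'/b_{j-1}').$$
This is a curve with $b_i''\ge b_i'/2$. Replace $b'$ by $b''$ and $c$ by $c-\kappa$ in Definition 1. The left side changes by at most $\kappa\mathbf 1\{i\ge j\}\le d_i/n$. Hence $b,b''$ are $(n/2)$-confusable. Apply Lemma 4 to this pair, with primed coefficients belonging to $b''$.

**Contexts.** Let $J_l=\lfloor e^{d_l/8}\rfloor$. Call arm $K$ *safe* and the other arms *risky*. A context consists of the following independent parts:

- a uniformly random region in $\{0,1\}$;
- uniform signs $\omega_{l,\theta}$ and $\omega_{l,\theta}'$, for $l\in[M]$ and $\theta\in[J_l]$;
- vectors $z_\vartheta$, for $\vartheta\in[J_j]$, each equal to a uniform sign on one uniformly random risky arm and zero on the other arms.

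Define
$$\phi_{l,\theta}=\sqrt{\tfrac{2K}{K-1}}\;\omega_{l,\theta}\,\mathbf 1\{\text{region }0,\ a<K\},\qquad \psi_\vartheta=2\Delta\, z_\vartheta(a)\,\mathbf 1\{\text{region }1\},$$
and define $\phi'$ from $\omega'$ in the same way. The functions $\phi,\phi'$ are orthonormal and bounded by 2. The $\psi_\vartheta$ are orthogonal, with squared norm $\kappa$.

**Rewards.** Let $f_0=1/2$ on risky arms. On the safe arm, let $f_0=1$ in region 0 and $f_0=1/2+\Delta$ in region 1. Rewards are Bernoulli, with means of one of two types:
$$\text{type I: }\ f_0+\sum_la_l\phi_{l,\theta_l},\qquad\qquad\text{type II: }\ f_0+\sum_la_l'\phi_{l,\theta_l}'+\psi_\vartheta .$$

**Classes.** Let $\mathcal F_i=\{f_0+u+h:u\in\mathcal U_i,\ h\in\mathcal H_i\}$, where:

- $\mathcal U_i$ consists of $\lambda_k\sum_{l\le k}a_l\phi_{l,\theta_l}$ and $\lambda_k'\sum_{l\le k}a_l'\phi_{l,\theta_l}'$, for all $k\le i$ and all $(\theta_l)$;
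- $\mathcal H_i$ consists of $0$ and $\big(1-\sqrt{b_k'/b_{j-1}'}\big)\psi_\vartheta$, for all $j\le k\le i$ and all $\vartheta$.

The classes are nested, and $|\mathcal F_i|\le4M^2e^{3d_i/8}\le e^{d_i}$. By property 1 and $\Delta\le1/8$, all models and means lie in $[1/4,3/4]$ on risky arms.

The loss is a sum over the two regions. In region 0, consider an element of $\mathcal U_i$ with index $k$. Against an instance of its own type, its loss is smallest when all the $\theta_l$ match, and is then given by property 2. Against the other type, its loss is the left side of property 3. The minimum loss in region 0 is therefore $b_i$ for type I and $b_i''$ for type II.

In region 1, the minimum loss is $0$ for type I and $\kappa\min(1,b_i'/b_{j-1}')$ for type II. Thus **every type I instance has curve exactly $b$, and every type II instance has curve exactly $b'$.**

**Indistinguishability.** Fix an algorithm and put $\varepsilon=2^{-16}$. Let $E$ be the event that it makes $\lceil\varepsilon n\rceil$ risky plays in region 0 or $\lceil\varepsilon n/\Delta\rceil$ risky plays in region 1. Its *capped* version follows it until $E$ occurs and plays the safe arm afterwards. Capping does not change the probability of $E$. For large $C_0$ we have $\varepsilon n\ge1$.

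Start from $f_0$ and add the patterns one at a time, each with a uniformly random index. At each step, apply Lemma 3 to the capped algorithm, conditionally on the earlier indices.

- For level $l$ in region 0, we have $p=1$, $\delta^2\le40d_l/n$ and $q\le2\varepsilon n$. So $qp\delta^2\le80\varepsilon d_l$.
- For region 1, we have $p\le2/K$, $\delta=2\Delta$ and $q\le2\varepsilon n/\Delta$. So $qp\delta^2\le2\varepsilon d_j$.

Since $\ln J_l\ge d_l/9$, the lemma applies when $C_0$ is large. For the capped algorithm, the uniform mixture of each type is therefore within $(M+1)T^{-3}\le T^{-2}$ of the instance $f_0$ in total variation.

**Regret.** Under type I, a risky play costs at least $1/4$ in region 0 and exactly $\Delta$ in region 1. So $E$ costs at least $\varepsilon n/4$. If some type I instance has expected regret at least $\varepsilon n/64$, the price is at least $\varepsilon\Gamma/128$ and we are done. Otherwise $E$ has probability at most $1/16$ under the type I mixture, and hence at most $1/8$ under the type II mixture.

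The total reward collected in region 1 lies in $[0,T]$. Under $f_0$, its mean is at most $\frac T2(\frac12+\Delta)$. Under the type II mixture, its mean for the capped algorithm is therefore at most $\frac T2(\frac12+\Delta)+1/T$. The optimal policy collects $\frac T2(\frac12+\frac32\Delta)$ there. So the capped algorithm has expected regret at least $T\Delta/4-1/T$ in region 1.

After $E$, the safe arm loses at most $\Delta$ per round. Those rounds account for at most $T\Delta/8$ of this regret. The original algorithm incurs the rest, so on some type II instance
$$\mathbb E\,\mathrm{CReg}_T\ge\frac{T\Delta}8-\frac1T\ge\frac{T\Delta}{16}=\frac{\Gamma G(b')}{256}.$$
This completes the proof of Theorem 1. ∎

## D EVALUATING THE PRICE

By Theorem 1, it suffices to estimate $\Gamma$. Here $\lesssim$ and $\asymp$ hide constants depending only on the parameters of the family and on $\alpha$. We use two consequences of Definition 1:
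$$N(0,b')\ge\min_{i\ge2}\frac{d_i}{2g_i'},\tag{9}$$
$$b,b'\text{ are $n$-confusable and }b_k\le d_k/n\quad\Longrightarrow\quad g_{k+1}'\le9d_k/n.\tag{10}$$
For (9), take $c=b_1'$ and sum a geometric series. For (10), note that $|b_i'-c|\le3d_i/n$ for all $i\ge k$.

### D.1 Upper Bounds in Corollary 1

Take $G=G^*$, and suppose all three terms of a triple $(b,b',j)$ exceed some $\rho\ge2$. Put
$$D=\frac{G^*(b)^2}{KT},\qquad D'=\frac{G^*(b')^2}{KT}.$$
Both lie in $[d_1,d_M]$. Let $i'$ attain the minimum in $G^*(b')$, so that $D'\ge\max(d_{i'},Tb_{i'}')$.

The second term of (3) gives $G^*(b')<T/2$, so $i'<M$. It also gives $\rho^2D'\le Tb_{j-1}'$. Hence $b_{i'}'\le b_{j-1}'/4$, so $i'\ge j$ and $D'\ge d_j$. The third term gives $d_j\ge\rho^2\sqrt{DD'}$, and hence $d_j\ge\rho^4D$.

Let $k$ be the first index with $d_k\ge D$. Then $d_k<2D$, $k<j$ and $b_k\le D/T$. The curves are $n$-confusable for $n=\rho\sqrt{KDT}\le T$, so (10) applies. In summary,
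$$\frac{Tg_{k+1}'}{D}\le\frac{18\sqrt\tau}{\rho},\qquad\rho^2D'\le Tb_{j-1}',\qquad D'\ge d_j\ge\rho^2\sqrt{DD'}\ge\rho^4D.\tag{11}$$

**A single curve.** Here $D=D'$, which contradicts (11). So $\Gamma\le2$.

**All curves, including $\mathcal D_{-1}$.** We have $\rho\le T/G^*(b')=\sqrt{T/(KD')}\le\sqrt\tau/\rho^2$. So $\rho\le\tau^{1/6}$.

**The case $b'\in\mathcal D_s$ with $s>-1$.** We have $b_{j-1}'\le\frac43\sum_{i=j}^{i'}g_i'$ and $D'\ge d_{i'}$. So (11) gives
$$\rho^2\le\frac43\sum_{i=j}^{i'}\frac{Tg_i'}{d_i}\lesssim\frac{\sqrt\tau}\rho\sum_{i\ge j}\Big(\frac{d_i}D\Big)^{-1-s}\lesssim\sqrt\tau\,\rho^{-5-4s}.$$
Thus $\rho\lesssim\tau^{1/(14+8s)}$.

**The case $b'\in\mathcal P_s$.** Write $Tg_i'/D=a(d_i/D)^{-s}$ and $w=D'/D$. By (11), $a\lesssim\sqrt\tau/\rho$. Since $i'<M$,
$$w\ge Tg_{i'+1}'/D\ge a(2w)^{-s},$$
so $w\gtrsim a^{1/(1+s)}$. Put $S=\min\{M,(1-2^{-s})^{-1}\}$, so that $b_{j-1}'\le Sg_j'$. Then (11) gives $\rho^2w\le Sa(\rho^2\sqrt w)^{-s}$. Hence
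$$\rho^{2+2s}\lesssim Sa^{s/(2+2s)}\lesssim S\big(\sqrt\tau/\rho\big)^{s/(2+2s)},$$
and so $\rho\lesssim\sqrt S\,\tau^{1/(18+8s+8/s)}$. The hidden constants in this case are uniform over $0<s\le5/2$.

**The union of the $\mathcal P_s$.** The last two cases used no assumption on $b$, so we may split according to the exponent $s$ of $b'$.

- For $s\ge5/2$, use $\mathcal P_s\subseteq\mathcal D_{5/2}$.
- For $1/2\le s\le5/2$, use $S\le4$ and $s+1/s\ge2$.
- For $s\le1/2$, use $S\le1+\log_2\tau$ and $18+8s+8/s\ge38$.

Each case gives $\rho\lesssim\tau^{1/34}$.

**The family $\mathcal S$.** We may assume that $\tau$ is large. Let $s,s'$ be the exponents of $b,b'$. Fix a constant integer $l$ with $c_22^{-ls_0}\le c_1/2$, and choose $i$ with $u_i\asymp\tau^{1/(4+4s_1)}$. Then
$$b_i-b_{i+l}\asymp u_i^{-s},\qquad b_i'-b_{i+l}'\asymp u_i^{-s'}.$$
Since $n\ge d_1\sqrt\tau$, we have $d_{i+l}/n\lesssim\tau^{-1/4}\min(b_i,b_i')$. By confusability, the two differences agree to within $O(\tau^{-1/8})\min(b_i,b_i')$. Thus $u_i^{-s}\asymp u_i^{-s'}$, and so $|s-s'|\lesssim1/\ln\tau$. It follows that $b\asymp b'$ in every coordinate, and hence $D\asymp D'$. Now (11) gives $\rho\lesssim1$.

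### D.2 Lower Bounds in Corollary 1

For any curve $b$, let $j$ be the first index with $Tb_j\le d_j$. Then
$$G^*(b)\le2\sqrt{KT\min(d_j,\,Tb_{j-1})}.$$
So the triple $(b,b,j)$ shows that $\Gamma\ge1/2$ for every family. This settles the first two rows, and all rows when $\tau$ is bounded.

For large $\tau$, take $b=0$, for which $G^*(0)=T/\sqrt\tau$. Suppose that $b'$, $j$, $\rho$ and $w$ satisfy
$$\frac{Tg_i'}{d_1}\le\frac{\sqrt\tau}{\rho}u_i\ \text{ for all }i\ge2,\qquad G^*(b')\lesssim\sqrt w\,G^*(0),$$
$$\min\Big(\tau,\frac{Tg_j'}{d_1}\Big)\gtrsim\rho^2w,\qquad u_j\gtrsim\rho^2\sqrt w .$$
Then all three terms in (3) are $\gtrsim\rho$, the first by (9). Both choices below meet these four conditions.

**For $\mathcal D_s$,** take $\rho=\tau^{1/(14+8s)}$, $w=\rho^4$ and $u_j\in[w,2w)$. Define
$$\frac{Tg_i'}{d_1}=\frac{\bar b}2\cdot\frac{\sqrt\tau}\rho\,u_i^{-s}\,\mathbf 1\{i\le j\}.$$
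Since $s\ge-1$ and $\rho^3\le\sqrt\tau$, we have $b_1'\le\bar b$. Moreover $b_j'=0$ and $Tg_j'/d_1\asymp\rho^6\le\tau$. The case $s=-1$ also gives the last row of the table.

**For $\mathcal P_s$,** take $\rho=\tau^{1/(18+8s+8/s)}$ and $w=\rho^{4(1+s)/s}$, so that $w^{1+s}=\sqrt\tau/\rho$. Define
$$\frac{Tg_i'}{d_1}=w^{1+s}u_i^{-s},$$
and choose $j$ with $u_j\asymp\rho^2\sqrt w$. Then $b_1'\lesssim\tau^{-1/2}$, so $b'$ is a curve. An index with $u_i\asymp w$ gives $G^*(b')\lesssim\sqrt w\,G^*(0)$. Finally,
$$Tg_j'/d_1\asymp w^{1+s/2}\rho^{-2s}=\rho^2w\le\tau.$$
The case $s=1$ gives the lower bound for the union. ∎

### D.3 Proof of Corollary 2

Put $y=(2\alpha-1)/\alpha\in[0,1)$ and
$$\eta=2-3\alpha-y(s+2-2\alpha)=\frac{(2+s)(1-\alpha)^2-(1+s)\alpha^2}{\alpha}.$$
The condition in the corollary is equivalent to $\eta\le0$.

**Upper bound.** Suppose all three terms of a triple exceed $\rho\ge1$. Put $k=i^*(b)$ and $i'=i^*(b')$. The second term forces $j\le i'$. Since $G_\alpha\ge G_{1/2}$, the third then forces $j>k$.

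Put $\tau_k=T/(Kd_k)\ge1$ and $u=d_j/d_k$. The third term gives $u^\alpha\tau_k^{1-2\alpha}\ge1$, that is, $u\ge\tau_k^y$. By (10) with $n=G_\alpha(b)$, we have $Kg_{k+1}'\le9\tau_k^{-\alpha}$. The second term now gives
$$\rho^2\le\sum_{i=j}^{i'}Kg_i'\Big(\frac T{Kd_i}\Big)^{2-2\alpha}\lesssim\tau_k^{2-3\alpha}u^{-(s+2-2\alpha)}\le\tau_k^\eta .$$
So $\Gamma\lesssim1$ if $\eta\le0$.

**Lower bound.** Let $\eta>0$ and fix a small $\zeta>0$. For large $\tau$, take $b=0$, $u_j\asymp\tau^{y+\zeta}$ and
$$Kg_i'=\tau^{-\alpha-\zeta}u_i^{-s}\,\mathbf 1\{i\le j\}.$$
This defines a curve in $\mathcal D_s$. By (9) and direct substitution, the three terms in (3) are at least of orders
$$\tau^\zeta,\qquad\tau^{(\eta-\zeta(s+3-2\alpha))/2},\qquad\tau^{\alpha\zeta/2}.$$
All three exponents are positive for small $\zeta$. ∎

## E ADDITIONAL DETAILS

### E.1 Constructing the Budgeted Bandit Algorithm

Run exponential weights over $\Pi_M$ with prior $\nu$, learning rate $\gamma$ and importance-weighted estimates of the losses $1-r_t(a)$. The standard Exp4 analysis bounds the expected regret against a policy $\pi$ by
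$$\frac{\ln(1/\nu(\pi))}{\gamma}+\frac{\gamma KT}2.$$
Let $\nu$ be the average of the uniform distributions on $\Pi_1,\dots,\Pi_M$. Then $\ln(1/\nu(\pi))\le d_i+\ln M\le2d_i$ for $\pi\in\Pi_i$. Taking $\gamma=2n/(KT)$ gives (2).

### E.2 Comparison with Diminishing Returns in Policy Value

Let $d_i=2^{i-1}d_1$ and let $V_k$ be the best value in $\Pi_k$. Suppose, as in Krishnamurthy et al. (2024), that $V_{k+1}-V_k$ is non-increasing. Realizability then gives $\beta_k\le M(V_{k+1}-V_k)$. A routine argument in the style of regret balancing (Pacchiano et al., 2020) gives expected regret $O(M\,G^*(b))$.

We use Exp4-IX (Neu, 2015). With $J$ policies, it follows in each round a policy drawn before the context is seen. With probability at least $1-\delta$, its regret against any reward sequence is
$$O\Big(\sqrt{KT\ln J}+\big(1+\sqrt{KT/\ln J}\big)\ln(2/\delta)\Big).$$
Pad each $\Pi_k$ with duplicates so that $\ln J\asymp d_k$. The bound applies to every prefix of rounds, by setting later rewards to zero.

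In stage $k<M$, alternate between fresh copies for $\Pi_k$ and $\Pi_{k+1}$. Put $w_k=C\sqrt{Kd_kT}$ for a large constant $C$. By Azuma's inequality and a union bound, the following holds with probability at least $1-1/T$, for all $k$ and $m$. After $m$ of its own rounds, each copy's total reward is within $w_k$ of $m$ times its best-in-class value.

After each pair of rounds, move to stage $k+1$ if the second copy leads by more than $3w_k$. Stage $M$ runs one copy to the end.

Throughout stage $k$ we have $m(V_{k+1}-V_k)\le5w_k+1$, so the stage costs $O(Mw_k)$. Leaving stage $k$ implies $T\beta_k\ge w_k$. By (1), this gives $G^*(b)\gtrsim\sqrt{Kd_{k+1}T}$. The stage costs form a geometric series, so their sum is $O(M\,G^*(b))$. Finally, $M\le1+\log_2\tau$. ∎
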